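# A short route from homothetic, quasi-concave utilities to the Eisenberg–Gale program

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Vazirani and Ye (2005) showed that a continuous, monotone, homothetic, quasi-concave utility $u$ with $u(0)=0$ is equivalent to a log-concave utility that is homogeneous of degree one, and that the latter can be approximated in polynomial time. We give a short proof from the definitions.

1. The equivalent utility of $x$ is the size of the smallest bundle that is at least as good as $x$. This formula needs no reference ray, no intermediate value argument and no monotonicity.

2. Given an oracle for $u$ and a bundle $a$ with $u(a)>0$, bisection evaluates a fixed multiple of this function to error $\epsilon$. The time is polynomial in the input and output lengths, $\log(1/\epsilon)$ and $\log(2+1/u(a))$.

## 1 Introduction

Eisenberg and Gale [6] found that equilibria of linear Fisher markets maximize a weighted sum of logarithms of utilities. Eisenberg [5] showed that linearity can be relaxed to concavity and homogeneity of degree one. Jain, Vazirani and Ye [10] carried the program over to continuous, monotone, homothetic, quasi-concave utilities. Their central theorem (Theorem 3.1 of [10]) replaces such a utility by an equivalent homogeneous, log-concave one. They define the new utility as the solution $t$ of $u(x/t)=1$, prove that this solution exists and is unique, and obtain log-concavity from a theorem of Friedman [7].

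We reprove that theorem, including its algorithmic part, with the formula

$$f(x)=\min\{z_1+\dots+z_n \;:\; z\in\mathbf{R}^n_+,\ u(z)\ge u(x)\}.$$

Each of three hypotheses gives one conclusion in a few lines. Continuity makes $f$ equivalent to $u$, homotheticity makes it homogeneous, and quasi-concavity then makes it log-concave. No earlier result on utility functions is invoked.

Homogeneous and concave representations of homothetic preferences have a long history in economics; see [4, 9, 11]. The shortest earlier route we know has two stages. The first fixes a bundle $a$ with $u(a)>0$ and defines $f(x)$ as the solution $t$ of $u(ta)=u(x)$ [12, Proposition 3.C.1 and Exercise 3.C.5]. The second replaces Friedman's theorem by the elementary fact, found in Berge [2], that a positive quasi-concave function homogeneous of degree one is concave; see also [8, 14].

Most of the work on that route goes into defining $f$. One must set aside the case $u\equiv0$, show that the ray climbs past every utility level, apply the intermediate value theorem, and prove that the solution is unique. Textbooks get uniqueness by assuming that utility increases strictly along the ray. Under the hypotheses of [10] it has to be derived, by iterating homotheticity down to the origin. Taking a supremum along the ray avoids the equation, but one must then show that the supremum is finite, is positive where $u$ is, and separates distinct levels. Our $f$ is a distance to a nonempty closed set, so it is well defined from the start. Of all these steps only one remains, the two-line check that distinct levels are separated.

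The ingredients are classical. The function $f$ is the money metric of McKenzie [13] and Samuelson [16] at unit prices, and a form of the distance construction of Arrow and Hahn [1]. Blackorby and Donaldson [3] relate the concavity of money metrics to homotheticity. Lemma 3.1 is the usual argument that an expenditure function increases with utility [12, Proposition 3.E.2], and identity (3.2) is the usual proof of Berge's result. Our contribution is only the shorter proof obtained by combining them, together with an explicit bound for the oracle algorithm.

For completeness, Section 4 derives the market equilibrium by a standard multiplier argument; see [17] for more general production costs. We do not revisit the complexity of solving the convex program, or the trading cones of [10].

## 2 The model

There are $n$ goods. For a bundle $z\in\mathbf{R}^n_+$ write $|z|=z_1+\dots+z_n$. As in [10], every utility function $u:\mathbf{R}^n_+\to\mathbf{R}_+$ satisfies $u(0)=0$. We call $u$

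- *monotone* if $u(x)\ge u(y)$ whenever $x\ge y$;
- *quasi-concave* if all the sets $\{z:u(z)\ge c\}$ are convex;
- *homothetic* if, for every $\lambda>0$, the inequalities $u(x)\ge u(y)$ and $u(\lambda x)\ge u(\lambda y)$ are equivalent;
- *homogeneous of degree one* if $u(\lambda x)=\lambda u(x)$ for every $\lambda>0$;
- *log-concave* if $u(\alpha x+(1-\alpha)y)\ge u(x)^\alpha u(y)^{1-\alpha}$ for $0<\alpha<1$, that is, if $\log u$ is concave with $\log 0=-\infty$.

A *monotone transformation* replaces $u$ by $r\circ u$, where $r$ is strictly increasing. It preserves the ranking of bundles, and hence monotonicity and quasi-concavity. An *oracle* for $u$ takes a bundle $z$ and a number $c$ and reports whether $u(z)\ge c$.

A market has finitely many buyers and producers. Buyer $i$ has money $e_i>0$ and a continuous, monotone, quasi-concave, homothetic utility $u_i$ that is not identically zero. Producer $k$ chooses a point of a compact convex set $P_k\subset\mathbf{R}^n$. We assume that some choice of points $y_k^0\in P_k$ has $\sum_k y_k^0$ positive in every coordinate.

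Prices $p\in\mathbf{R}^n_+$, bundles $x_i$ and points $y_k\in P_k$ form an *equilibrium* if:

1. each $x_i$ maximizes $u_i(x)$ subject to $p^Tx\le e_i$;
2. each $y_k$ maximizes $p^Ty$ over $P_k$;
3. $\sum_i x_i=\sum_k y_k$;
4. $\sum_k p^Ty_k=\sum_i e_i$.

## 3 From a quasi-concave homothetic function to a log-concave one

**Theorem 3.1.** *Let $u:\mathbf{R}^n_+\to\mathbf{R}_+$ be continuous, quasi-concave and homothetic, with $u(0)=0$.*

*(a) Some monotone transformation of $u$ yields a function $f:\mathbf{R}^n_+\to\mathbf{R}_+$ that is homogeneous of degree one and log-concave.*

*(b) Suppose we are given an oracle for $u$ and a rational bundle $a$ with $u(a)\neq0$. There is a positive multiple $F$ of $f$, depending only on $u$ and $a$, that can be evaluated at any rational $x$ to additive error $\epsilon\in(0,1)$ with $O(K)$ queries, where*

$$K=\log(2+1/u(a))+\log(2+F(x))+\log(1/\epsilon).$$

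*The running time is polynomial in $K$ and the encoding lengths of $a$ and $x$.*

For each $c\ge0$ such that the closed set $\{z\in\mathbf{R}^n_+:u(z)\ge c\}$ is nonempty, put

$$r(c)=\min\{|z| : u(z)\ge c\},\qquad\text{and let}\qquad f=r\circ u. \tag{3.1}$$

**Lemma 3.1.** *The function $r$ is strictly increasing.*

*Proof.* Let $0\le c'<c$, and let $z$ attain $r(c)$. Then $z\ne0$, because $u(z)\ge c>0$. By continuity, $u(\lambda z)>c'$ for some $\lambda\in(0,1)$, so $r(c')\le\lambda|z|<r(c)$. ∎

**Lemma 3.2.** *The function $f$ is homogeneous of degree one.*

*Proof.* By homotheticity, $z\mapsto\lambda z$ maps $\{z:u(z)\ge u(x)\}$ onto $\{z:u(z)\ge u(\lambda x)\}$. It multiplies $|z|$ by $\lambda$. ∎

*Proof of Theorem 3.1.* (a) Only log-concavity remains, and it is trivial if $f(x)f(y)=0$. Otherwise let $m=\alpha f(x)+(1-\alpha)f(y)$. Then

$$\alpha x+(1-\alpha)y=\frac{\alpha f(x)}{m}\cdot\frac{m\,x}{f(x)}+\frac{(1-\alpha)f(y)}{m}\cdot\frac{m\,y}{f(y)} \tag{3.2}$$

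is a convex combination of two bundles at which $f$ equals $m$. Since $f=r\circ u$ is quasi-concave, and the arithmetic mean dominates the geometric mean,

$$f(\alpha x+(1-\alpha)y)\ \ge\ m\ \ge\ f(x)^\alpha f(y)^{1-\alpha}.$$

(b) Query $c=1,\frac12,\frac14,\dots$ until $u(a)\ge c$. Then $r(c)>r(0)=0$, and we set $F=f/r(c)$. By the two lemmas, for every $t>0$,

$$F(x)\ge t\iff r(u(x/t))\ge r(c)\iff u(x/t)\ge c. \tag{3.3}$$

So one query compares $F(x)$ with $t$. Try $t=1,2,4,\dots$ until $F(x)<t$, and then bisect $[0,t]$ down to length $\epsilon$. This takes $O(K)$ queries in all, and every $c$ and $t$ used is a dyadic rational with $O(K)$ bits. ∎

**Remark (running time).** The measure of input size is left implicit in [10], where $u$ is first rescaled to take the value $1$ at a chosen point. If $u(a)=1$, then $c=1$, and $F$ is exactly the function of [10]: it vanishes where $u$ does, and elsewhere $F(x)=t$ if and only if $u(x/t)=1$. The first term of $K$ is then constant. The second is, up to a constant, the length of the integer part of the answer. If also $u$ is monotone and $a$ is strictly positive, then $F(x)\le\max_j x_j/a_j$, so the time is polynomial in the input length and $\log(1/\epsilon)$ alone.

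Without a normalization, the scale of $u$ must be counted. For small enough $\delta>0$, the utilities $\delta(x_1+x_2)$ and $\delta(x_1+2x_2)$ give identical answers to all rational queries of any prescribed length.

**Remark (concavity).** If $u$ is monotone, then $f$ is concave. The proof gave $f(\alpha x+(1-\alpha)y)\ge m$ when $f(x)f(y)>0$. If, say, $f(y)=0$, then monotonicity gives $f(\alpha x+(1-\alpha)y)\ge f(\alpha x)=m$. Without monotonicity concavity can fail, as $u(x)=\max(x_1-x_2,0)$ shows.

## 4 Market equilibrium from the convex program

Let $f_i$ be obtained from $u_i$ by (3.1). Rescaling the $f_i$ only adds a constant to the objective below, so the multiples in Theorem 3.1(b) serve equally well. By Theorem 3.1(a), the following program is convex:

$$\begin{aligned}
\text{maximize}\quad & W(x)=\sum_i e_i\log f_i(x_i)\\
\text{subject to}\quad & \sum_i x_i\le\sum_k y_k,\qquad x_i\in\mathbf{R}^n_+,\quad y_k\in P_k.
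\end{aligned}\tag{4.1}$$

**Theorem 4.1.** *For a market as in Section 2, program (4.1) has an optimal solution. There are prices $p\ge0$ at which every optimal solution $(\bar x,\bar y)$ satisfies equilibrium conditions 1, 2 and 4, with $p^T\bar x_i=e_i$ for all $i$. Unsold goods have price zero, and giving them to any buyer yields an equilibrium.*

We use one standard fact: a concave function $V:\mathbf{R}^n\to[-\infty,\infty)$ that is finite near $0$ satisfies $V(z)\le V(0)+p^Tz$ for some vector $p$ and all $z$ [15, Theorem 23.4].

*Proof.* Let $V(z)$ be the supremum in (4.1) when $z$ is added to the supply $\sum_k y_k$. Then $V$ is concave and nondecreasing. It is never $+\infty$, because the feasible bundles are bounded and $f_i(x_i)\le|x_i|$. It is finite near $0$, because there the supply $\sum_k y^0_k+z$ can give every buyer a small multiple of a bundle she values. Take $p$ as above; it is nonnegative because $V$ is nondecreasing. Putting $z=\sum_i x_i-\sum_k y_k$ gives, for all $x_i\in\mathbf{R}^n_+$ and $y_k\in P_k$,

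$$\sum_i\bigl(e_i\log f_i(x_i)-p^Tx_i\bigr)+\sum_k p^Ty_k\ \le\ V(0). \tag{4.2}$$

By homogeneity, each $t>0$ equals $f_i(b)$ for some bundle $b$, so the set $\{f_i\ge t\}=\{u_i\ge u_i(b)\}$ is closed. Hence $W$ is upper semicontinuous, and it attains its maximum on the compact feasible set.

Let $(\bar x,\bar y)$ be optimal, with surplus $s=\sum_k\bar y_k-\sum_i\bar x_i\ge0$. At this point the left side of (4.2) equals $V(0)+p^Ts$. Hence $p^Ts=0$, and (4.2) is tight. Its summands involve separate variables, so each of them is at its maximum. For producer $k$ this is condition 2.

For buyer $i$, comparing $\bar x_i$ with $t\bar x_i$ shows that $e_i\log t-t\,p^T\bar x_i$ is largest at $t=1$. Therefore $p^T\bar x_i=e_i$. Any bundle $x$ with $p^Tx\le e_i$ now satisfies

$$e_i\log f_i(x)\le e_i\log f_i(\bar x_i)+p^Tx-e_i\le e_i\log f_i(\bar x_i),$$

so $u_i(x)\le u_i(\bar x_i)$. This is condition 1. Condition 4 follows from $p^Ts=0$ and $p^T\bar x_i=e_i$. Finally, adding $s$ to one buyer's bundle costs her nothing, does not lower her utility, and gives condition 3. ∎
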